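# Which Laws Make Regular Languages Learnable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commutative regular languages are those that obey the law $xy=yx$, and this law makes their inference easier. We determine all the finite sets of laws that have such an effect. For a finite set $E$ of laws, exactly one of two things happens. Either, over every alphabet, the regular languages obeying $E$ can be identified from positive and negative examples with polynomial update time and a number of errors polynomial in the number of states. Or, over some alphabet, no such algorithm exists, and prediction is as hard as it is for arbitrary automata on words of a given length. The classification uses no unproved assumption. It is decidable: the first case holds exactly when $E$ can rewrite each of two explicit words.

## 1 Introduction

Positive and negative examples do not suffice for the efficient inference of regular languages. RPNI [9] succeeds once its input contains a characteristic sample. However, no algorithm that proposes automata has both polynomial update time and polynomially many errors on arbitrary presentations [3,11]. Under standard cryptographic assumptions, other kinds of hypotheses do not help [7].

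One response is to use an algebraic property of the target that is known in advance [6]. Cano Gómez and Álvarez [5] did this for commutativity, and observed recognition rates far above those of general algorithms. Abe [1] had shown that, over a fixed alphabet, commutative regular languages can be predicted with polynomially many errors. This raises the question of which other laws can replace $xy=yx$.

We answer this question for every finite set of laws. The answer depends on two families of words: the Zimin words $Z_k$, and the words
$$T_k=a^kbc^k\;t_1\;a^kbc^k\;t_2\cdots t_k\;a^kbc^k .$$
Polynomial inference is possible over every alphabet if and only if the laws can change some word of each family. For instance, it is possible under $xyzxy=yxzyx$, and impossible under $xyzyx=yxzxy$ or under $x^2y=yx^2$.

The closest earlier work is in semigroup theory. Building on [4,18], Sapir showed that Zimin words govern the Burnside problem [12,14] and the restricted Burnside problem [13] for semigroup identities. Shneerson constructed relatively free semigroups of intermediate growth [15]. He also gave a decidable description of the balanced identities that force polynomial growth and bounded height [16]. Propositions 5 and 6 below are essentially results of these two authors, and we prove them because we need them under our form of the criterion.

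Growth alone does not settle the question of inference. Fast growth need not come from small automata, and slow growth only gives error bounds that depend on the length of the examples. Our contribution is the classification of inference. Its negative half encodes arbitrary automata in words that the laws cannot change. Its positive half is an algorithm that proposes automata and whose number of errors does not depend on the length of the examples.

Section 2 gives the definitions and states the theorem. Section 3 proves the negative half. Section 4 obtains normal forms, describes the algorithm and proves its convergence. Section 5 applies the criterion to some laws.

## 2 Preliminaries

We refer to [8] for combinatorics on words and to [10] for finite semigroups.

### 2.1 Words, Automata and Inference

The empty word is $\lambda$. Words of equal length are compared lexicographically. Two words commute if and only if they are powers of a common word.

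An infinite word is *uniformly recurrent* if each of its factors occurs infinitely often with bounded gaps. If $f$ and $g$ are factors of such a word, so is $fhg$ for some nonempty $h$. Every infinite set of words over a finite alphabet that is closed under factors contains all the factors of some uniformly recurrent word.

We use the model of Pitt [11]. A learner reads labelled words one at a time and maintains a deterministic finite automaton (DFA) as its hypothesis. An *error* is an example that the current hypothesis misclassifies. A class of regular languages is *polynomially inferable* if some learner has the following properties for every target in the class with an $n$-state DFA:

- it identifies the target in the limit from every complete presentation;
- its number of errors is polynomial in $n$;
- each update takes time polynomial in $n$ and in the total length of the examples read.

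This implies polynomial PAC learnability, by the usual conversion [2].

**Proposition 1.** *Consider targets $K\subseteq\{0,1\}^m$ accepted by $n$-state DFAs, with $m$ known.*

1. (Angluin [3]) *No algorithm identifies them in time polynomial in $n$ and $m$ from equivalence queries that are DFAs.*
2. (Kearns and Valiant [7]) *If they are PAC learnable in polynomial time, with any polynomially evaluable hypotheses, then RSA can be inverted and Blum integers can be factored in probabilistic polynomial time.*

### 2.2 Languages Defined by Laws

A *law* $u=v$ is a pair of nonempty words over a set of variables. A *substitution* is a morphism that erases no letter. Throughout, $E$ is a nonempty finite set of laws, closed under exchanging sides, and $s$ is the greatest length of a side.

On any free monoid, let $\sim$ be the least congruence containing the pairs $(\theta(u),\theta(v))$ for all laws $u=v$ of $E$ and all substitutions $\theta$. Substitutions preserve $\sim$. A language *obeys* $E$ if it is a union of $\sim$-classes, that is, if its syntactic semigroup satisfies $E$. We write $\mathrm{Reg}_E(\Sigma)$ for the class of regular languages over $\Sigma$ that obey $E$.

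Laws whose variables may also stand for $\lambda$ are a special case. One adds the laws obtained by deleting variables, and writes $u=\lambda$ as $ux=x$ and $xu=x$ with a new variable $x$.

A word $w$ is *rigid* (an *isoterm*) if its class is $\{w\}$. Equivalently, $\theta(u)=\theta(v)$ whenever $u=v$ is in $E$ and $\theta(u)$ is a factor of $w$. Rigidity is decidable, and factors of rigid words are rigid. With $a,b,c,t_i,z_i$ distinct letters, define
$$Z_0=\lambda,\quad Z_k=Z_{k-1}z_kZ_{k-1},\qquad D_k=a^kbc^k,\quad T_k=D_kt_1D_k\cdots t_kD_k .$$
We call $E$ *wild* if all the $Z_k$ are rigid or all the $T_k$ are rigid. Otherwise $E$ is *tame*.

**Theorem 1.** *The following conditions are equivalent.*

1. *$\mathrm{Reg}_E(\Sigma)$ is polynomially inferable for every finite alphabet $\Sigma$.*
2. *$E$ is tame.*
3. *Neither $Z_{2s+1}$ nor $T_{2s}$ is rigid.*

*If they fail, there is an alphabet $\Sigma$ for which polynomial PAC learning of $\mathrm{Reg}_E(\Sigma)$ has the consequences listed in Proposition 1(2).*

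The polynomials may depend on $E$ and $\Sigma$. We begin with the finite test.

**Lemma 1.** *If $T_k$ is rigid, so is every word $d_0t_1d_1\cdots t_jd_j$ in which $j\le k$ and the $d_i$ are possibly empty factors of $D_k$.*

*Proof.* Write $D_k=f_id_ig_i$. The substitution that sends $t_i$ to $g_{i-1}t_if_i$ and fixes the other letters is injective. It sends the given word to a factor of $T_k$. ∎

**Proposition 2.** *Conditions 2 and 3 of Theorem 1 are equivalent.*

*Proof.* Sapir proved that, if the laws use at most $k$ variables and some Zimin word is not rigid, then $Z_{k+1}$ is not rigid [12,14]. After renaming variables we may take $k=2s$.

Now let $u=v$ be in $E$, let $\theta(u)$ be a factor of some $T_k$, and suppose $\theta(u)\ne\theta(v)$. If $v$ has a variable absent from $u$, then $a^{|u|}$ is not rigid, so neither is $T_{2s}$. Assume that there is no such variable.

A variable whose image contains some $t_i$ occurs once in $u$. Replace the images of these variables by distinct single letters $t_1,t_2,\ldots$. The old substitution factors through the new one, so the images of $u$ and $v$ still differ.

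The other images have the form $a^i$, $c^j$ or $a^ibc^j$. Regard their positive exponents as parameters. In the images of $u$ and $v$, the sequence of maximal one-letter blocks does not depend on the parameters, and the block lengths are affine functions of them. Hence the images differ for some parameter values in $\{1,2\}$. For these values the image of $u$ has the form of Lemma 1 with $k=2s$. So $T_{2s}$ is not rigid. The converse implication is immediate. ∎

## 3 Inference under Wild Laws

We first show that wild laws leave room for arbitrary binary data.

**Proposition 3.** *Let $E$ be wild. There is an alphabet $\Sigma$ with the following property. In time polynomial in $m$, one can compute words $g_i(0),g_i(1)\in\Sigma^+$ for $1\le i\le m$, neither a prefix of the other, such that*
$$g(\beta)=g_1(\beta_1)\cdots g_m(\beta_m)$$
*is rigid for every $\beta\in\{0,1\}^m$.*

Sections 3.1 and 3.2 prove this proposition. It gives the negative half of the theorem.

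**Proposition 4.** *For such $E$ and $\Sigma$, the class $\mathrm{Reg}_E(\Sigma)$ is not polynomially inferable. PAC learning of the targets of Proposition 1 reduces to PAC learning of this class.*

*Proof.* Let $K\subseteq\{0,1\}^m$ have an $n$-state DFA. The language $g(K)$ consists of rigid words, so it obeys $E$. It has a DFA of size polynomial in $n$ and $m$, which stores the index $i$, the part of the $i$-th block already read, and a state of the DFA for $K$. Replacing each example $\beta$ by $g(\beta)$ gives the PAC reduction.

Suppose that a polynomial learner exists, and let $H$ be its current hypothesis. The set $\{\beta\in\{0,1\}^m: H\text{ accepts }g(\beta)\}$ has a DFA with at most $(m+1)|H|+1$ states. Submit this DFA as an equivalence query. A counterexample $\beta$ yields an error $g(\beta)$ of $H$, which we pass to the learner. This identifies $K$ in time polynomial in $n$ and $m$, contrary to Proposition 1(1). ∎

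### 3.1 The Case of Rigid Words $T_k$

Suppose that every $T_k$ is rigid. We use blocks of pairwise distinct lengths, a familiar source of intermediate growth (compare [15]). Take letters $a_i,b_i$, with subscripts modulo $s+1$, and put
$$g_i(0)=a_i^{2i}b_i,\qquad g_i(1)=a_i^{2i+1}b_i .$$

Let $u=v$ be in $E$, and let $\theta(u)$ be a factor of $g(\beta)$. If the image of a variable of $u$ contains two occurrences of letters $b_i$, it contains a complete block $b_{j-1}a_j^eb_j$. The exponents are distinct, so this variable occurs only once in $u$.

Define $\theta'$ by sending these variables, and those absent from $u$, to distinct new letters $t_1,t_2,\ldots$. On the other variables let $\theta'=\theta$. Since $\theta$ factors through $\theta'$, it suffices to prove $\theta'(u)=\theta'(v)$.

We have $\theta'(u)=d_0t_1d_1\cdots t_jd_j$, where the $d_l$ are factors of $g(\beta)$ containing at most $s$ letters $b_i$ in total. Some $b_i$ is therefore missing, and after a cyclic renaming it is $b_0$. Each $d_l$ is then nondecreasing for the order
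$$a_1<b_1<a_2<\cdots<b_s<a_{s+1},$$
and it passes from $a_i$ to $a_{i+1}$ only through a single $b_i$.

For $1\le i\le s$, let $\pi_i$ send $b_i$ to $b$, smaller letters to $a$ and larger letters to $c$, and let it fix the letters $t_l$. By Lemma 1, $\pi_i\theta'(u)$ is rigid, so it equals $\pi_i\theta'(v)$. Any two letters are distinguished by some $\pi_i$. Hence $\theta'(u)=\theta'(v)$, and $g(\beta)$ is rigid.

### 3.2 The Case of Rigid Zimin Words

We start from words over $2m$ letters and shrink the alphabet repeatedly. The deletion of variables used below comes from [4,18]. The two-track morphism is adapted from Sapir's construction of infinite nil-semigroups [12,14].

In this subsection $u$ and $v$ are arbitrary, possibly empty, words of variables. An *embedding* of $u$ is a substitution $\varphi$, defined on all variables, such that $\varphi(u)$ is a factor of a Zimin word. The pair $(u,v)$ is *safe* if $\varphi(u)=\varphi(v)$ for every embedding $\varphi$ of $u$. If $(u,v)$ is safe and $u$ has an embedding, then every variable of $v$ occurs in $u$.

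A *labelling* of $u$ gives each of its variables $x$ two labels, $\mathrm{in}(x)$ and $\mathrm{out}(x)$, so that $\mathrm{out}(x)=\mathrm{in}(y)$ whenever $xy$ is a factor of $u$.

**Lemma 2.**

1. *Take a labelling of $u$ by nonnegative integers, and a set $Y$ of variables of $u$ with $\mathrm{in}(y)<\mathrm{out}(y)$ for all $y\in Y$. Delete $Y$ from $u,v$ to obtain $u',v'$. If $u'$ has an embedding, so has $u$. If $(u,v)$ is safe, so is $(u',v')$.*
2. *If $u\neq\lambda$ has an embedding and $(u,v)$ is safe, then every labelling of $u$ is a labelling of $v$, with the same initial and final labels.*

*Proof.* (1) Let $\varphi$ be an embedding of $u'$. Choose $G=Z_j$ with $|G|$ at least as large as every label. Write $G[p,q]$ for the factor of $G$ between the cut points $p$ and $q$. For $y\in Y$, put $\psi(y)=G[\mathrm{in}(y),\mathrm{out}(y)]$. For any other $y$, with $\varphi(y)=z_{i_1}\cdots z_{i_r}$, put
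$$\psi(y)=G[\mathrm{in}(y),|G|]\;z_{i_1+j}\,G\,z_{i_2+j}\cdots G\,z_{i_r+j}\;G[0,\mathrm{out}(y)].$$
Variables absent from $u$ receive the labels $0$.

The word $Z_{k+j}$ is $G$ followed by the image of $Z_k$ under $z_i\mapsto z_{i+j}G$. Hence $\psi$ is an embedding of $u$. Erasing $z_1,\ldots,z_j$ and lowering the other subscripts by $j$ sends $\psi(u)$ to $\varphi(u')$ and $\psi(v)$ to $\varphi(v')$. Both assertions follow.

(2) By composing with indicator functions, we may assume that the labels are $0$ and $1$. Use the same construction with $Y=\emptyset$ and $G=z_1$. Then $\psi(y)$ begins with $z_1$ exactly when $\mathrm{in}(y)=0$, and ends with $z_1$ exactly when $\mathrm{out}(y)=1$. In the word $\psi(v)=\psi(u)$, the letter $z_1$ alternates with other letters. This gives the assertion. ∎

Call a word $w$ *good* if the following holds whenever $|u|\le s$ and $\theta(u)$ is a factor of $w$: the word $u$ has an embedding, and $\theta(u)=\theta(v)$ for every $v$ such that $(u,v)$ is safe.

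A word without repeated letters is good. Indeed, label each variable by the positions at which its image begins and ends. Lemma 2(1), with every variable deleted, gives an embedding. Lemma 2(2) then forces $v=u$.

Put $\rho=s+2$. For an alphabet $\Delta$, define a morphism on $(\Delta\times\Delta)^*$ by
$$\gamma(\alpha,\beta)=(\alpha,1)(\beta,2)(\alpha,3)(\beta,4)\cdots(\alpha,2\rho-1)(\beta,2\rho).$$
The second coordinate of a letter on the right is its *column*.

**Lemma 3.** *If $w$ is good, so is $\gamma(w)$.*

*Proof.* Let $\theta(u)$ be a factor of $\gamma(w)$, with $1\le|u|\le s$. The images of the variables determine at most $s+1$ cut points. So there is an odd $k$ such that no image ends in column $k$ or begins in column $k+1$.

*The columns $k$ and $k+1$.* Let $\theta_1(y)$ list, in order, the pairs $(\alpha,\beta)$ given by the occurrences of factors $(\alpha,k)(\beta,k+1)$ in $\theta(y)$. Let $Y$ be the set of variables of $u$ for which this list is empty, and let $u_1$ be $u$ with $Y$ deleted. Then $\theta_1(u_1)$ is a factor of $w$, so $u_1$ has an embedding.

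Label a cut point that follows column $j$ by $(j-k-1)\bmod 2\rho$. The image of a variable of $Y$ avoids column $k+1$, so its labels increase. By Lemma 2(1), $u$ has an embedding.

Now let $(u,v)$ be safe. By Lemma 2(1) and the goodness of $w$, we have $\theta_1(u)=\theta_1(v)$. By Lemma 2(2), the columns of $\theta(v)$ are cyclically consecutive, and they begin and end as in $\theta(u)$. The two words have equally many letters in column $k+1$. They therefore have the same sequence of columns, and they agree in columns $k$ and $k+1$.

*The other odd columns.* Let $Y'\subseteq Y$ consist of the variables whose image is a single letter of an even column. Delete $Y'$ from $u,v$ to obtain $u',v'$. Label a cut point $0$ if the next column is even, and $1$ otherwise. Lemma 2(1) shows that $(u',v')$ is safe.

Let $\theta'$ be $\theta$ with the even columns erased. Label the cut points of $\theta'(u')$ by their cyclic distance, counted in odd columns, from the end of column $k$. These labels increase on the variables of $Y\setminus Y'$, and deleting those variables leaves $u_1$. So $u'$ has an embedding. If $u'$ is empty, then so is $v'$, and there are no odd columns to compare.

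Otherwise, take one directed cycle of length $\rho$ for each $\alpha\in\Delta$, and glue the cycles at their initial vertex. Regard $(\alpha,2j-1)$ as the $j$-th edge of the cycle $\alpha$. Then $\theta'(u')$ is a path. Label each variable by the endpoints of its image. By Lemma 2(2), $\theta'(v')$ is a path with the same endpoints.

The two paths have the same columns, so they visit the common vertex at the same times. Between two visits they use the same cycle, because they agree in column $k$. An incomplete initial or final cycle is determined by an endpoint. Hence the paths are equal.

The even columns are treated in the same way, with $k+1$ in place of $k$. Thus $\theta(u)=\theta(v)$. ∎

Suppose that all Zimin words are rigid. Then every law of $E$ is safe, so good words are rigid. The words $(1,\beta_1)\cdots(m,\beta_m)$, over an alphabet of $2m$ letters, are good.

An alphabet of size $A$ fits in $\Delta\times\Delta$ with $|\Delta|=\lceil\sqrt A\rceil$. Applying $\gamma$ replaces it by an alphabet of size $2\rho\lceil\sqrt A\rceil$, which is at most $A/2$ when $A\ge64\rho^2$. After at most $\log_2(2m)$ applications, the alphabet has at most $64\rho^2$ letters.

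Let $g_i(0)$ and $g_i(1)$ be the resulting images of $(i,0)$ and $(i,1)$. They are distinct and have the same length. This length is at most $(2\rho)^{\log_2(2m)}$, which is polynomial in $m$. By Lemma 3, every $g(\beta)$ is rigid. This completes the proof of Proposition 3. ∎

## 4 Inference under Tame Laws

From now on $E$ is tame. A law is *balanced* if each variable occurs equally often on its two sides.

### 4.1 Unbalanced Laws

Suppose that some law of $E$ is unbalanced. Substituting powers of one letter gives $a^p\sim a^{p+d}$ for some $p,d\ge1$.

**Lemma 4.** *There is $i\ge1$ such that, for every $k$, some $Z_m$ with $m\ge i$ is equivalent to a word containing $B_k=(Z_{i-1}z_i)^kZ_{i-1}$.*

*Proof.* Let $Z_N\sim W\ne Z_N$. We may assume that $W$ uses only $z_1,\ldots,z_N$, by replacing any other letter with $z_1^2$. Take the largest $i\le N+1$ for which
$$W=Z_{i-1}y_1Z_{i-1}\cdots y_rZ_{i-1},\qquad r\ge0,\quad y_l\in\{z_i,\ldots,z_N\}.$$
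Since $W\neq Z_N$, we have $i\le N$. By maximality, the sequence $z_{N+1}y_1\cdots y_rz_{N+2}$ does not alternate between $z_i$ and other letters.

If this sequence contains $z_iz_i$, then $W$ contains $B_2$. Otherwise the word $Z_Nz_{N+1}Wz_{N+2}Z_{N+1}\sim Z_{N+2}$ contains $z_jZ_{i-1}z_l$ for some $j,l>i$. Let $\sigma$ fix $z_1,\ldots,z_{i-1}$, and put
$$\sigma(z_i)=z_{i+1},\qquad \sigma(z_j)=z_iZ_{i-1}z_{j+1}Z_{i-1}z_i\quad(j>i).$$
By induction, $Z_{i-1}z_i\,\sigma(Z_m)\,z_iZ_{i-1}=Z_{m+1}$ for $m\ge i$. Also, $\sigma(z_jZ_{i-1}z_l)$ contains $B_2$. So in both cases some $Z_m$ is equivalent to a word containing $B_2$.

Suppose now that $Z_{m'}\sim fB_kg$. Let $\sigma'$ fix $z_1,\ldots,z_{i-1}$, and put $\sigma'(z_i)=(z_iZ_{i-1})^{k-1}z_i$ and $\sigma'(z_{i+j})=gz_{m'+j}f$ for $j\geq1$. By induction, $Z_{m'+j}\sim f\sigma'(Z_{i+j})g$. For $j=m-i$, this word is equivalent to one containing $\sigma'(B_2)=B_{2k}$. ∎

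**Proposition 5** (compare Sapir [13]). *If $E$ is tame and contains an unbalanced law, then $\mathrm{Reg}_E(\Sigma)$ is finite for every $\Sigma$.*

*Proof.* Given a class of finite semigroups, write $f\approx g$ if the words $f$ and $g$ have equal images under every morphism into a member of the class. Call the class *small* if $\approx$ has finite index over every finite alphabet. We show that the finite groups, the finite monoids and the finite semigroups satisfying $E$ form small classes. The last assertion gives the proposition.

The groups have exponent dividing $d$. By the solution of the restricted Burnside problem [17], their orders are bounded in terms of $d$ and the number of generators. So the first class is small.

Suppose that one of the other two classes is not small, while the preceding one is. Then there is a uniformly recurrent word $\tau$ all of whose factors are shortest in their $\approx$-classes. Fix a multiple $\omega\ge p$ of $d$.

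By recurrence, every $Z_m$ has an image that is a factor of $\tau$, in which the image of $z_1$ contains all the letters of $\tau$. Lemma 4 therefore gives a factor $f\sim f_1P^\omega f_2$ of $\tau$. Here $f_1,P,f_2$ use only letters of $\tau$, and $P$ contains all of them. After dropping a prefix, write $\tau=fg_1fg_2f\cdots$, with nonempty words $g_j$ from a finite set.

Let $\varphi$ be a morphism into a member $S$ of the class. The element $e=\varphi(P^\omega)$ is idempotent. Putting $h_j=e\varphi(f_2g_jf_1)e$, we have
$$\varphi(fg_1f\cdots g_rf)=\varphi(f_1)\,h_1\cdots h_r\,\varphi(f_2).$$
We claim that the $h_j$ lie in a member of the preceding class. Given the claim, apply the smallness of that class to the finite alphabet formed by the words $g_j$. We obtain $r<r'$, independent of $\varphi$, with $h_1\cdots h_r=h_1\cdots h_{r'}$. Then two prefixes of $\tau$ of different lengths are $\approx$-equivalent, a contradiction.

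For semigroups the claim holds because $eSe$ is a monoid. For monoids, let $M$ be the submonoid generated by the images of the letters of $\tau$, and let $J$ be the $\mathcal J$-class of $e$ in $M$. Each $y\in J$ satisfies $yy'y=y$ for some $y'\in M$. Evaluate Lemma 4, for $k=2$, with $z_j=1$ for $j<i$, with $z_i=y$, and with $z_j=y'$ for $j>i$. This gives $y\in My^2M$. Hence $J$ is a union of groups, and so it is a subsemigroup.

For a generator $x$ of $M$, write $e=\alpha x\beta$. Then $e\alpha x\in J$, so $(e\alpha x)^2\in J$, and thus $xe\in J$. For $y\in J$ we get $yxe\in J$, whence $yx\in J$. Symmetrically, $xy\in J$. So $J$ is the minimal ideal of $M$, and $eMe$ is a group. ∎

A finite class is polynomially inferable, by proposing its first member that is consistent with the data.

### 4.2 Normal Forms for Balanced Laws

Suppose now that every law of $E$ is balanced, so that equivalent words are rearrangements of each other. A word is *reduced* if it is the least word of its class. Factors of reduced words are reduced.

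**Lemma 5.** *A uniformly recurrent word $\tau$ whose factors are all reduced is ultimately periodic.*

*Proof.* Suppose not. Then every factor $P$ has extensions $P\alpha$ and $P\beta$ in $\tau$ with $|\alpha|=|\beta|$ and $\alpha<\beta$.

Let $Z_N\sim W\ne Z_N$. At the first position where these words differ, let $Z_N$ have $z_i$ and let $W$ have $z_j$. Put $k=\min(i,j)$ and $l=\max(i,j)$. We define $\theta(z_1),\ldots,\theta(z_N)$ in turn, using recurrence to keep each $\theta(Z_r)$ a factor of $\tau$.

Once $P=\theta(Z_{k-1})$ is defined, take $\alpha,\beta$ as above, and put $\delta_i=\beta$ and $\delta_j=\alpha$. Choose $\theta(z_k)=\delta_kh$ so that $P\delta_khP\delta_l$ is a factor. For $k<r<l$, choose $\theta(z_r)$ so that $\theta(Z_r)\delta_l$ is still a factor. We can then choose $\theta(z_l)$ beginning with $\delta_l$, and continue up to $z_N$.

Now $\theta(W)\sim\theta(Z_N)$ and $\theta(W)<\theta(Z_N)$, a contradiction. ∎

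Call a word *rare* if its number of occurrences in a reduced word is bounded. Observe that reversing all the laws preserves tameness.

**Lemma 6.** *After reversing all the laws if necessary, there is $K\geq1$ such that:*

1. *$p^Kyp^K$ is rare whenever $py\ne yp$;*
2. *$p^Kyq^K$ is rare whenever $|p|=|q|$, $q<p$, and $q$ is not conjugate to $p$.*

*Proof.* We use the following observation twice. If $py\ne yp$ and $0<d\le K$, then $p^dy\ne yp^d$. Hence one of the words
$$p^{K+d}yp^{K-d},\qquad p^{K-d}yp^{K+d}\tag{1}$$
is smaller than $p^Kyp^K$.

Let $T_k\sim W\ne T_k$, and write $D=D_k$.

*Case 1: for some $i$, the prefixes of $T_k$ and $W$ before $t_i$ are not rearrangements of each other.* Send $t_i$ to $b$, and send each other letter to $a$ or $a^2$ so that these prefixes receive different lengths. For large $K$ and some $d>0$, we obtain
$$a^{K-d}ba^{K+d}\sim a^Kba^K\sim a^{K+d}ba^{K-d}.$$
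By (1), a word $p^Kyp^K$ with $py\ne yp$ is not reduced. This proves assertion 1. For assertion 2, two disjoint occurrences of $p^Kyq^K$ give a factor $p^Ky'p^K$ in which $y'$ contains $q$. Since $q$ is not conjugate to $p$, the word $y'$ does not commute with $p$. So this factor is not reduced.

*Case 2: $W=C_0t_1C_1\cdots t_kC_k$, where each $C_i$ is a rearrangement of $D$.* Choose $C_j\ne D$. Either its first letter other than $a$ is $c$, or its last letter other than $c$ is $a$. After reversing the laws and exchanging $a$ with $c$ if necessary, $C_j$ begins with $a^ec$ for some $e\le k$.

Consider $2k+2$ copies of $D$ separated by distinct new letters. The relation $T_k\sim W$ applies to any $k+1$ of the copies, since each $t_i$ may stand for everything between two chosen copies. Apply it to the first $k+1$ copies, and then to the last $k+1$. Next apply it backwards to copies $0,\ldots,j-1$ of the first group and copies $j,\ldots,k$ of the second. We obtain a relation $R$ in which the first changed copy becomes $C_j$.

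Substitute $a\mapsto p$, $b\mapsto py$ and $c\mapsto q$ in $R$. The first changed copy begins with $p^{e+1}$ before the change and with $p^eq$ after it. So no reduced word contains $2k+2$ separated occurrences of $p^{k+1}yq^k$. This proves assertion 2.

Finally, substitute $c\mapsto a^{k+1}$ in $R$. The relation now shifts the letters $b$ through the surrounding letters $a$ by amounts $d_0,d_1,\ldots$. We have $d_i=0$ for $i<j$, and $d_j>0$ because a letter $c$ precedes $b$ in $C_j$. For $K\ge k(k+2)$, both directions of the relation apply to $2k+2$ separated copies of $a^Kba^K$. They give the shifts $(d_i)$ and $(-d_i)$. After substituting $a\mapsto p$ and $b\mapsto y$, one of the two directions makes the word smaller, by (1). This proves assertion 1. ∎

**Proposition 6** (compare Shneerson [16]). *For every $\Sigma$ there are nonempty words $w_1,\ldots,w_h$ such that every word over $\Sigma$ is equivalent to a word of $w_1^*\cdots w_h^*$.*

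*Proof.* The statement is invariant under reversal, so we may use Lemma 6. Let $\mathcal P$ be the set of primitive words all of whose powers are reduced. For every $e$ there is $G(e)$ such that each reduced word of length at least $G(e)$ contains $p^e$ for some $p\in\mathcal P$. Otherwise some uniformly recurrent word would contradict Lemma 5.

The set $\mathcal P$ is finite. Indeed, let $q\in\mathcal P$. The word $qqq\cdots$ contains $p^K$ for some $p\in\mathcal P$ with $|p|\le G(K)$. It therefore contains infinitely many occurrences of some $p^Kyp^K$ in which $|p^Ky|$ is a multiple of $|q|$. By Lemma 6(1), $y$ commutes with $p$. Thus $p^Ky$ is a power both of $p$ and of a conjugate of $q$, and $|q|=|p|$.

Let $m$ be a common multiple of the lengths of the words of $\mathcal P$, and put $G=G((K+2)m)$. A *run* of a reduced word is a maximal interval with period $m$ and length at least $(K+2)m$. Two runs overlap in fewer than $m$ letters. An interval that meets no run has length less than $G$. The *rank* of a run is its least factor of length $m$.

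Consider two consecutive runs whose ranks $p,q$ satisfy $q\le p$. The first run contains an occurrence of $p^K$ that ends between $m$ and $2m$ letters before the end of the run. The second contains an occurrence of $q^K$ that starts within its first $m$ letters. These occurrences delimit a factor $p^Kyq^K$ with $|y|\le G+3m$.

This factor is rare. If $q<p$, the two ranks are not conjugate, and Lemma 6(2) applies. If $q=p$, then $py\ne yp$, since otherwise the two runs would merge, and Lemma 6(1) applies.

There are finitely many factors of this bounded length, and different pairs of runs give different occurrences. Hence the rank fails to increase only a bounded number of times. There are at most $|\Sigma|^m$ ranks, so the number of runs is bounded.

Every reduced word is therefore a product of a bounded number of powers of words of bounded length. To obtain $w_1,\ldots,w_h$, list all nonempty words up to that length, and repeat the list sufficiently often. ∎

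For commutativity one can take the letters as $w_1,\ldots,w_h$, and the normal form is found by sorting. In general, let $\nu(w)$ be the lexicographically first tuple $(e_1,\ldots,e_h)$ with $w\sim w_1^{e_1}\cdots w_h^{e_h}$. It depends only on the class of $w$.

Let $\mathcal C_\Lambda$ be the automaton whose states are the classes of words of length at most $\Lambda$, together with a rejecting sink. Its initial state is $[\lambda]$, and its transitions are given by right multiplication.

**Proposition 7.** *The automaton $\mathcal C_\Lambda$, and the value of $\nu$ on each of its classes, can be computed in time polynomial in $\Lambda$.*

*Proof.* There are at most $(\Lambda+1)^h$ classes. Suppose that the classes of length at most $i$ are known, with their transitions and one representative each. Give each word of length $i+1$ a *type*, consisting of the class of its prefix of length $i$ and its last letter. Words of the same type are equivalent.

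A rewriting step that does not involve the last letter preserves the type. Any other step has the form $f\theta(u)\to f\theta(v)$. The types of its two sides depend only on the class of $f$ and on the types of the words $\theta(x)$.

It therefore suffices to let $f$ range over the representatives, and each $\theta(x)$ over the representatives followed by one letter. As $E$ is fixed, there are polynomially many choices. The equivalence relation that they generate on types gives the classes of length $i+1$.

To compute $\nu$, run all the words $w_1^{e_1}\cdots w_h^{e_h}$ of length at most $\Lambda$ through the automaton. ∎

### 4.3 Description of the Algorithm

Assume first that a bound $n$ on the number of states is known. A *test* is a singleton $\{e\}$ with $0\le e<n$, or a set $\{e\ge n: e\equiv r \pmod d\}$ with $0\le r<d\le n$. A *box* is a product of $h$ tests. There are at most $(2n^2)^h$ boxes. They play the role of the product states of [5].

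The algorithm accepts a word $w$ when $\nu(w)$ lies in a box that has not been refuted. This rule need not have a small DFA, so it is used only up to a length $\Lambda$. An error on a longer word at least squares $\Lambda$. After a few such errors, the data are so long that the halving algorithm [2] runs in time polynomial in their length.

Let $N=2^nn^{n|\Sigma|}$. This is the number of complete DFAs on $\{1,\ldots,n\}$ with initial state $1$.

**Algorithm 1.**

1. Let $\mathcal B$ be the set of all boxes. Put $\Lambda=2$ and $j=0$.
2. While $j<\log_2(nN)$:
   - Propose $\mathcal C_\Lambda$, where a class is final if its value of $\nu$ lies in a box of $\mathcal B$.
   - Wait for an error $w$.
   - If $|w|\le\Lambda$, remove from $\mathcal B$ every box containing $\nu(w)$.
   - Otherwise put $\Lambda=|w|^2$ and increase $j$ by one.
3. Let $\mathcal V$ consist of those of the $N$ automata whose transition semigroups satisfy $E$.
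4. Repeat:
   - Propose the product of the automata of $\mathcal V$, accepting by majority vote.
   - Wait for an error $w$, and remove from $\mathcal V$ the automata that misclassify it.

Every hypothesis is a DFA whose language obeys $E$.

### 4.4 Convergence of the Algorithm

**Proposition 8.** *If $E$ is tame and all its laws are balanced, then $\mathrm{Reg}_E(\Sigma)$ is polynomially inferable for every $\Sigma$.*

*Proof.* Let the target have at most $n$ states. For any state $q$ and any $i$, the sequence of states $q\cdot w_i^e$ is periodic for $e\ge n$, with period at most $n$. Following the computation on $w_1^{e_1}\cdots w_h^{e_h}$, we can therefore choose one test for each exponent so that the state after each block is constant. So every tuple lies in a box on which the answer of the target is constant.

The target gives the same answer on $w$ and on its normal form. A box on which this answer is always positive is thus never removed. It follows that every error of length at most $\Lambda$ in step 2 is a negative example, and that it removes a box. There are at most $\lceil\log_2(nN)\rceil$ other errors in step 2.

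In step 4, each error removes at least half of $\mathcal V$, and an automaton for the target always remains. The total number of errors is therefore at most
$$F(n)=(2n^2)^h+\lceil\log_2(nN)\rceil+\lceil\log_2N\rceil=(2n^2)^h+O(n\log n).$$

Let $\ell$ be the length of the longest example read. We always have $\Lambda\le\max(2,\ell^2)$, so by Proposition 7 each update in step 2 takes polynomial time. We also have $\Lambda\ge2^{2^j}$. When step 3 is reached, $\ell^2\ge\Lambda\ge2^{nN}$. The set $\mathcal V$ can be computed by exhaustive search in time polynomial in $N$, and the product automaton has at most $n^N\le\ell^2$ states. So the remaining updates also take polynomial time. These time bounds hold even if $n$ is too small.

If $n$ is unknown, run the algorithm with $n=1,2,4,\ldots$. Restart with the next value when the number of errors exceeds $F(n)$ or $\mathcal V$ becomes empty. The value used never exceeds twice the size of the target, so the total number of errors remains polynomial.

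Finally, after each example, feed the stored examples to the algorithm again until its hypothesis is consistent with all of them. The same bound covers these additional errors. The hypothesis changes only finitely often, and on a complete presentation the last hypothesis is correct. ∎

Propositions 2, 4, 5 and 8 together prove Theorem 1.

## 5 Examples

Table 1 applies the criterion to some single laws.

**Table 1.** Classification of some laws

| Law | Changes some $Z_k$ | Changes some $T_k$ | Polynomially inferable over every alphabet |
|---|---|---|---|
| $xy=yx$ | yes | yes | yes |
| $xyzt=xzyt$ | yes | yes | yes |
| $xyxzx=xzxyx$ | yes | yes | yes |
| $xyzxy=yxzyx$ | yes | yes | yes |
| $x=x^2$ | yes | yes | yes |
| $xyzyx=yxzxy$ | yes | no | no |
| $x^2y=yx^2$ | no | yes | no |
| $x^2=x^3$ | no | yes | no |

The positive entries in the two middle columns can be checked on $Z_3$ and $T_3$. The last two laws have a square on each side, and Zimin words contain no square.

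For $xyzyx=yxzxy$, suppose that the image of one side is a factor of $T_k$. The images of $x$ and $y$ occur twice, so they contain no $t_i$. The images of $xy$ and $yx$ are then factors of $a^kbc^k$ and rearrangements of each other, so they are equal. The law therefore leaves $T_k$ unchanged.

## 6 Conclusions

We have classified the finite sets of laws that make regular languages polynomially inferable over every alphabet, and membership in this class is decided by testing two words. Tame laws either leave finitely many languages or, like commutativity, reduce every word to a bounded number of exponents. Under any other finite set of laws, some alphabet retains the difficulty of learning arbitrary automata on words of a given length.

Three questions remain open. The alphabet in the negative half depends on the laws, so the theorem does not classify laws over one prescribed alphabet. Our proof gives no useful bound on the exponent $h$. Finally, identities involving $\omega$-powers are not covered.
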